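# On the Uniqueness of the Newton Direction among Affine Invariant Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai, Jarre, and Lieder proved that a strictly convex quadratic function has no affine invariant direction other than the Newton direction. This paper determines how far their result extends among smooth functions with positive definite Hessian and nonzero gradient. The Newton direction is unique at every point of an open set if, and only if, the function locally depends only on a positive definite quadratic or only on a product of identical Schur complement determinants over a simple Euclidean Jordan algebra. The second family contains the standard barriers of linear, second-order cone, and semidefinite programming. Every other function has, at some point, a second affine invariant descent direction that uses only four derivatives. In every dimension $n\ge3$, four cannot be replaced by three.

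**Key words:** Affine invariance, Newton direction, symmetric cone, Schur complement.

## 1 Introduction

Newton's method is unaffected by linear changes of variables, and the theory of interior-point methods [13] is built on this property. Dai, Jarre, and Lieder [4, Proposition 3.2] showed that for strictly convex quadratic functions the property leaves no choice: every affine invariant direction is a multiple of the Newton direction. They also gave a convex quartic with two independent invariant directions. Another invariant direction, the affine normal of the level set, is the basis of the methods in [3, 14]. This raises the question for which functions higher derivatives offer no invariant alternative to Newton's direction.

Let $f$ be smooth with positive definite Hessian and nonzero gradient on an open set. It is shown that Newton's direction is unique at every point exactly when $f$ is locally, in suitable affine coordinates, a function of

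$$\|x\|_2^2\qquad\text{or of}\qquad \prod_{i=1}^k\det\big(z_i-\Phi(y_i)\big).$$

Here $\det$ is the determinant of a simple Euclidean Jordan algebra, and $\Phi$ is the quadratic map of a possibly zero-dimensional representation. A typical case is $\det(Z-YY^T)$. Moreover, uniqueness among rules with four derivatives implies uniqueness among rules of all orders. For $n\ge3$, uniqueness among rules with three derivatives does not.

The closest earlier results come from differential geometry. Hildebrand [9] characterized the barriers of symmetric cones by the condition that their first and third derivatives are parallel. Hu, Li, and Vrancken [10] classified locally strongly convex hypersurfaces with parallel cubic form. Lu and Scharlach [12] treated hypersurfaces of $\mathbb R^4$ with pointwise symmetries, among them the example $(z_1-y_1^2)(z_2-y_2^2)=1$. D'Atri, Dorfmeister, and Zhao [5] characterized symmetric domains among *homogeneous* Siegel domains by their isotropy representation. In the present paper the dimension is arbitrary, and neither parallelism nor homogeneity is assumed.

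Several tools are borrowed. Maximizing a cubic form over the sphere follows Ejiri [6]. Focal maps and Riccati equations are standard for isoparametric hypersurfaces [2], and affine analogues of these hypersurfaces appear in [8]. The orientation of Peirce spaces in Lemma 3.4 is modeled on Vinberg's theory [15].

Section 2 gives the definitions and the examples. Section 3 proves that there are no further examples and that four derivatives are needed. Section 4 concludes.

### 1.1 Notation

The derivatives of $f$ are $Df$, $H=D^2f$, $D^3f,\dots$, and $D_X$ is the derivative in direction $X$. The vector $N$ is defined by $H(N,\cdot)=Df$, so $-N$ is the Newton step, and $\delta:=Df(N)$. The symbol $\nabla$ is reserved for connections. In a commutative algebra, $L_ab=a\circ b$. Three known results are used.

**(J)** [7] A Euclidean Jordan algebra is a real commutative algebra with unit $e$, with $[L_a,L_{a\circ a}]=0$, and with an inner product making all $L_a$ symmetric. It is a direct sum of simple ideals. Every element is a linear combination of a *Jordan frame*, i.e. of primitive idempotents with zero mutual products and sum $e$. The product and sum of the coefficients are $\det$ and $\operatorname{tr}$. The derivations are the linear combinations of the $[L_a,L_b]$. In a simple algebra, the group they generate is transitive on primitive idempotents and fixes only the multiples of $e$.

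**(H)** [9, Lemma 5.6] Let $F$ be logarithmically homogeneous with $D^2F\succ0$, and let $D^3F$ be parallel for the Riemannian metric $D^2F$. Then the product (2) below, taken at $x_0$, is a Euclidean Jordan product. Near $x_0$, $F=-\sum_j\alpha_j\log\det_j+\text{const}$, with one term for each simple ideal.

**(C)** [1, 11] Let a hypersurface have a transversal field $\xi$ with $D_X\xi=-\lambda X$ for a constant $\lambda\ge0$. Write $D_XY=\nabla'_XY+h(X,Y)\xi$. If $h\succ0$ and the cubic form $\nabla'h$ is trace-free and of constant norm, then $\nabla'h=0$, by Calabi's formula for the Laplacian of its squared norm. If also $\lambda>0$, the hypersurface is part of an ellipsoid with center $x+\xi/\lambda$.

## 2 Invariant directions and examples

**Assumption 2.1** *The set $\Omega\subset\mathbb R^n$ is open, $n\ge2$, and $f\in C^\infty(\Omega)$ satisfies $H\succ0$ and $Df\ne0$ on $\Omega$.*

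**Definition 2.1** *A rule of order $p\ge2$ assigns a vector $\mathcal R(f,x)$ to the data $Df(x),\dots,D^pf(x)$. It is affine invariant if*
$$\mathcal R(f,x)=A\,\mathcal R(f\circ A,A^{-1}x)$$
*for all nonsingular $A$. It is fully affine invariant if, in addition, it is unchanged when $f$ is multiplied by a positive number.*

*The function $f$ is $p$-rigid if $\mathcal R(f,x)\in\mathbb RN(x)$ for all $x\in\Omega$ and all affine invariant rules of order $p$.*

These are the translation invariant one-point rules of [4]. Let $G_p(x)$ be the group of linear maps preserving $Df(x),\dots,D^pf(x)$. It consists of $H$-isometries and fixes $N(x)$.

**Note 2.1** *Let $O(m)$ act linearly on a finite-dimensional space containing $T$. The vectors of $\mathbb R^m$ fixed by the stabilizer of $T$ are exactly the values $\pi(T)$ of equivariant polynomial maps $\pi$.*

**Proof.** Each such value is fixed. Conversely, for a fixed vector $v$, the map $AT\mapsto Av$ is well defined and continuous on the compact orbit of $T$. Approximate it uniformly by polynomials and average over $O(m)$. This puts $v$ in the closure of the linear space of all $\pi(T)$, hence in that space. □

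**Proposition 2.1** *The function $f$ is $p$-rigid if, and only if, each $G_p(x)$ fixes only the multiples of $N(x)$. If this fails at $x$, there is a real-analytic, fully affine invariant rule of order $p$ that is not parallel to $N$ at $x$ and gives a descent direction whenever Assumption 2.1 holds.*

**Proof.** Invariance gives $\mathcal R(f,x)=A\mathcal R(f,x)$ for $A\in G_p(x)$.

Conversely, let $v\notin\mathbb RN(x)$ be fixed. For arbitrary data, divide the function by $\delta$, choose coordinates with Hessian $I$, apply an equivariant polynomial map, and transform back. This is a fully invariant analytic rule $\mathcal R_0$. By Note 2.1 it can be chosen with $\mathcal R_0(f,x)=v$. Then
$$\mathcal R:=-N+\mathcal R_0-Df(\mathcal R_0)N/\delta$$
satisfies $Df(\mathcal R)=-\delta<0$ and has the stated properties. □

A tensor is called *natural of order $p$* if it is determined by $Df,\dots,D^pf$ independently of the linear coordinates. It is then invariant under $G_p(x)$, which gives the following observation.

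**Note 2.2** *If $f$ is $4$-rigid, then natural vectors of order four are multiples of $N$, and natural covectors of order four vanish on $\ker Df$. In particular, smooth natural scalars of order three are locally constant on level sets.*

### 2.1 Examples

**E1.** Let $f=\varphi(\|x\|_2^2)$ satisfy Assumption 2.1. The orthogonal maps fixing $x$ preserve $f$ and have no other common fixed direction. So $f$ is $p$-rigid for all $p$.

**E2.** Let $J_0$ be a simple Euclidean Jordan algebra with inner product $\operatorname{tr}(a\circ b)$. Let $\rho$ be a *representation* on a Euclidean space $V_0$, possibly $\{0\}$. This means that $\rho$ maps $J_0$ linearly to symmetric operators, with $\rho(e)=I$ and $\rho(a\circ a)=\rho(a)^2$. Define $\Phi:V_0\to J_0$ by $\langle\Phi(y),a\rangle=\langle\rho(a)y,y\rangle$, and put

$$q(z,y):=\prod_{i=1}^k\det\big(z_i-\Phi(y_i)\big)\tag{1}$$

on the set where all $z_i-\Phi(y_i)$ have positive eigenvalues. Every $f=\varphi(q)$ satisfying Assumption 2.1 is $p$-rigid for all $p$.

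To see this, let $P_a=2L_a^2-L_{a\circ a}$ with $a$ invertible. One has $\rho(P_ab)=\rho(a)\rho(b)\rho(a)$ and $\det(P_ab)=(\det a)^2\det b$. In each block, the affine maps
$$(z,y)\mapsto(z+\Phi(y+v)-\Phi(y),\,y+v),\qquad (z,y)\mapsto(P_az,\rho(a)y)$$
therefore multiply $q$ by constants. They move any point to the point with all blocks equal to $(e,0)$.

This point and the function $q$ are preserved by $y\mapsto-y$, by permutations of the blocks, and by the groups generated in each block by $\big([L_a,L_b],\frac14[\rho(a),\rho(b)]\big)$. By (J), the common fixed space of these maps is a line.

**E3.** The function $-\log q$ satisfies Assumption 2.1, as one checks at the point just used. Special cases are
$$-\sum_i\log x_i,\qquad-\log(t^2-\|x\|_2^2),\qquad-\log\det Z,\qquad-\log\det(Z-YY^T).$$

## 3 The functions with a unique invariant direction

All arguments before Corollary 3.1 are local, and neighborhoods are shrunk without comment.

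### 3.1 The logarithmically homogeneous case

In this subsection $F$ satisfies Assumption 2.1, is $4$-rigid, and obeys $F(sx)=F(x)-\vartheta\log s$. On each tangent space define

$$\langle a,b\rangle:=D^2F(a,b),\qquad C:=-\tfrac12D^3F,\qquad\langle a\circ b,c\rangle:=C(a,b,c).\tag{2}$$

The Levi-Civita connection is $\nabla_XY=D_XY-X\circ Y$. Direct differentiation shows that $Q:=\nabla C$ is symmetric in all four arguments and that the curvature is $R(X,Y)=-[L_X,L_Y]$. The position vector $e:=x=-N$ is a unit for $\circ$, and $\nabla e=0$. We write $Q(X):=\nabla_XC$ and
$$(\Theta\cdot C)(a,b,c):=-C(\Theta a,b,c)-C(a,\Theta b,c)-C(a,b,\Theta c).$$

The polynomial orthogonal invariants of $C$ are constant along rays and, by Note 2.2, along level sets. They separate the orbits of $O(n)$. Hence there is a smooth orthonormal frame in which $C$ has constant coefficients. A field is called *constant* if its coefficients in this frame are constant. For such fields $\nabla_Xa=\Theta_Xa$ with $\Theta_X$ skew, and

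$$Q(X)=\Theta_X\cdot C.\tag{3}$$

Let $K$ be the group of isometries preserving $C$, with Lie algebra $\mathfrak k$. It contains $G_4(x)$. By changing the frame, any linear $\mathfrak k$-valued map can be added to $\Theta$ at one given point.

By Note 2.2, $\operatorname{tr}L_X=n\langle e,X\rangle/|e|^2$. This covector is parallel, so **$Q$ is trace-free**. Commuting derivatives then gives
$$(\Delta C)(a,\cdot,\cdot)=\sum_i(R(e_i,a)\cdot C)(e_i,\cdot,\cdot)$$
in an orthonormal basis $e_i$. Since $0=\frac12\Delta|C|^2=|Q|^2+\langle\Delta C,C\rangle$, it follows that **$|Q|$ is constant**.

Scale $F$ so that $\max_{|u|=1}C(u,u,u)=1$. The maximizers are then exactly the idempotents $c$ of norm one. The second-order optimality condition gives $I-2L_c\succeq0$ on $c^\perp$.

**Lemma 3.1** *(a) If $c$ is a constant idempotent of norm one, then $(I-2L_c)Dc\succeq0$ on $c^\perp$.*

*(b) There is such an idempotent with an orthogonal decomposition $\mathbb R^n=\mathbb Rc\oplus W\oplus Z$, where $L_c=\frac12$ on $W$ and $L_c=0$ on $Z$, and where the reflection $\sigma_c$ that changes the sign of $W$ belongs to $K$.*

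**Proof.** Let $u$ be the velocity of a geodesic $\gamma$, and put $E=u\circ u-u$. By (3) and the symmetry of $Q$,
$$\langle\nabla_uE,Y\rangle=Q(Y,u,u,u)=-3\langle\Theta_Yu,E\rangle.$$
If $u(0)=c(x)$, this linear equation gives $E\equiv0$. Thus $\gamma''=\gamma'$ and $(D^2F\,\gamma')'=-D^2F\,\gamma'$. Integration yields, for small $t$ and $s:=1+t$,

$$DF(x+tc(x))=DF(x)+\frac ts\,D^2F(x)c(x).\tag{4}$$

Fix $x$ and take coordinates with $D^2F(x)=I$. Let $H_t,T_t$ be the second and third derivatives of $F$ at $x+tc$. Put $P=I-2L_c$ and $\Lambda=Dc=\nabla c+L_c$. Differentiating (4) in $t$ and in $x$ gives
$$H_tc=s^{-2}c,\qquad sH_t=I+tP(I+t\Lambda)^{-1}.$$
A second differentiation in $x$ shows that $T_t$ is also rational in $t$.

Symmetry of $H_t$ implies $P\Lambda=\Lambda^TP$, and $|c|=1$ implies that $\Lambda$ preserves $c^\perp$. So $\Lambda$ induces a self-adjoint operator on $c^\perp/\ker P$ with inner product $P$. By the spectral theorem,

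$$sH_t=I+\sum_j\frac{t}{1+t\mu_j}P_j,\qquad P\Lambda=\sum_j\mu_jP_j\qquad\text{on }c^\perp,\tag{5}$$

with distinct real $\mu_j$ and nonzero $P_j\succeq0$.

Now continue $H_t,T_t$ as rational functions, regardless of the domain of $F$. The identities $H_t'=T_t(c,\cdot,\cdot)$ and $|T_t|^2_{H_t}=\text{const}$ persist. While $H_t$ is finite and positive definite, they give
$$-\kappa H_t/s\preceq H_t'\preceq\kappa H_t/s$$
for a constant $\kappa$. Hence $H_t$ is finite and positive definite for all $t\ge0$, and $T_t$ is finite there. In particular all $\mu_j\ge0$, which proves (a). By analyticity, all polynomial invariants of $T_t$ with respect to $H_t$ are constant on $[0,\infty)$.

Let $P_0$ be the term of (5) with $\mu_j=0$, or zero if there is none. On $c^\perp$,
$$H_t=P_0+(M-P_0)/s+O(s^{-2})\qquad\text{with }M\succeq I.$$
Split $c^\perp$ into $W=\ker P_0$ and $Z=\operatorname{range}P_0$. Pull back $H_t,T_t$ by the map that multiplies $\mathbb Rc,W,Z$ by $s,\sqrt s,1$, respectively. As $s\to\infty$, the metrics converge to the positive definite form $1\oplus M|_W\oplus P_0|_Z$. The cubic forms are therefore bounded.

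Their entries with an even number of arguments in $W$ are rational in $s$, so they converge. The other entries are $\sqrt s$ times rational functions, so they tend to zero. The contraction with $c$ is the pullback of $sH_t'$, which tends to $-(2\oplus M|_W\oplus0)$. Thus the limit algebra has an idempotent as in (b). It has the same invariants as the original algebra, so the two are isometrically isomorphic. □

Let $\mathcal O$ be the $K$-orbit of the idempotent in (b). For each $c\in\mathcal O$ the reflection gives

$$W\circ W\subset\mathbb Rc\oplus Z,\qquad W\circ Z\subset W,\qquad Z\circ Z\subset Z.\tag{6}$$

Put $\Gamma_c(X):=[L_X,L_c]\cdot C$. By (6), $\Gamma_c$ vanishes on $Z$.

**Lemma 3.2** *For $c\in\mathcal O$ one has $Q(c)=0$ and $\Theta_Xc\in W$. The part of $Q(X)$ that is odd under $\sigma_c$ equals $4\Gamma_c(\Theta_Xc)$.*

**Proof.** Differentiating $c\circ c=c$ gives $Q(X,Y,c,c)=\langle P\Theta_Xc,Y\rangle$. This symmetric form vanishes for $Y=c$. On $c^\perp$ it equals $P\Lambda$, because $PL_c=0$ there. It is positive semidefinite and trace-free, hence zero. So $\Theta_Xc\in W$.

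Next,
$$[\Theta_X,L_c]=\nabla_XL_c=Q(X,c,\cdot,\cdot)+L_{\Theta_Xc}.$$
The commutator and the last term have zero $WW$ and $ZZ$ blocks. Among three vectors from $W\cup Z$, two lie in the same space. Symmetry of $Q$ therefore gives $Q(c)=0$.

Since $\Theta_X$ has no block between $c$ and $Z$, its part anticommuting with $\sigma_c$ is $4[[\Theta_X,L_c],L_c]=4[L_{\Theta_Xc},L_c]$. The last claim follows from (3). □

Let $J:=\operatorname{span}\mathcal O$ and $U:=J^\perp$. Components are denoted by $X^J,X^U$. Both spaces are $K$-invariant, and they are invariant under $L_c=cc^T+\frac14(I-\sigma_c)$. Thus $J$ is a subalgebra. The mean of $\mathcal O$ is fixed by $G_4(x)$ and has inner product $1$ with $e$, so $e\in J$.

For $a\in J$, Lemma 3.2 and (3) give $Q(a)=0$ and $\Theta_a\in\mathfrak k$. Define
$$B_aX:=(\Theta_Xa)^U.$$
This equals $(\nabla_Xa)^U$ for every section $a$ of $J$, and it vanishes for $X\in J$.

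**Lemma 3.3** *The algebra $J$ is a Euclidean Jordan algebra. Its derivations extend to elements of $\mathfrak k$, and $\mathcal O$ is the set of its primitive idempotents. For $c\in\mathcal O$:*

*(a) $\Gamma_c$ vanishes on $J$ and is injective on $W\cap U$.*

*(b) $B_c$ vanishes on $Z\cap U$. On $W\cap U$ it is diagonalizable with eigenvalues $\pm\frac12$ of equal multiplicity.*

**Proof.** For a section $a$ of $J$ one has $(\nabla_XQ)(a)=-Q(B_aX)$. The Ricci identity for $C$ therefore reads

$$(\nabla_aQ)(X)+Q(B_aX)=[L_X,L_a]\cdot C.\tag{7}$$

The left side vanishes for $X\in J$, so $[L_a,L_b]\in\mathfrak k$ for $a,b\in J$. For $z\in J$ this gives
$$0=\langle[L_a,L_b]z,z\circ z\rangle=\langle[L_z,L_{z\circ z}]a,b\rangle,$$
the Jordan identity. The elements of $\mathcal O$ are primitive, and $\mathcal O$ meets every simple ideal because it spans $J$. The assertions about $J$ now follow from (J).

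If $X\in W\cap U$ and $\Gamma_c(X)=0$, then $X=4[L_X,L_c]c\in\mathfrak kc\subset J$. So $X=0$, which proves (a).

By (3), $Q$ determines $\Theta$ modulo $\mathfrak k$, and hence determines $B$. The vector of $J$ representing $a\mapsto\operatorname{tr}B_a$ is thus fixed by $G_4(x)$ and is a multiple of $e$. Since $B_e=0$, it follows that

$$\operatorname{tr}B_a=0\qquad(a\in J).\tag{8}$$

Consider the geodesic with initial velocity $c$, with parameter $\tau$. Because $\Theta_a\in\mathfrak k$ for $a\in J$, its velocity stays in $\mathcal O$, and $C,J,U,W$ are parallel along it. Work in a parallel frame. Let $B=B_c|_U$, and let $\Pi$ be the orthogonal projection onto $W\cap U$. For $X\in U$, the definition of curvature gives $(R(X,c)c)^U=-(B'+B^2)X$, whereas $-[L_X,L_c]c=-\Pi X/4$. Thus
$$B'+B^2=\Pi/4.$$

Solve $Y'=BY$ with $Y(0)=I$. Then $Y''=\Pi Y/4$ and $(I-\Pi)Y'=0$. So $\Pi Y$ is a combination of $e^{\pm\tau/2}$, and $Y$ is a Laurent polynomial in $e^{\tau/2}$. By (8), $\det Y=1$, so $Y^{-1}$ is a Laurent polynomial too.

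Equation (7) gives $(Q(YX))'=\Gamma_c(\Pi YX)$. Consequently $Q$ is a Laurent polynomial in $e^{\tau/2}$. Its norm is constant, and inspection of the highest and lowest coefficients shows that $Q$ is constant.

By Lemma 3.2 and (a), $B$ is then constant, so $B^2=\Pi/4$. As $B$ maps into $W\cap U$, this and (8) prove (b). □

**Lemma 3.4** $U=\{0\}$.

**Proof.** Take a constant Jordan frame $c_1,\dots,c_r$ of $J$, and write $B_i,W_i$ for the corresponding objects. By (6) the $L_{c_i}$ commute, and their sum is $I$. Hence
$$\mathbb R^n=\bigoplus_i\mathbb Rc_i\oplus\bigoplus_{i<j}A_{ij},\qquad A_{ij}:=W_i\cap W_j.$$
For distinct $i,j,k$, (6) gives $A_{ij}\circ A_{jk}\subset A_{ik}$. It also gives $w\circ w=\frac12|w|^2(c_i+c_j)$ for $w\in A_{ij}$.

Since $\sum_iB_i=0$, Lemma 3.3 shows that $B_i=-B_j$ on $A_{ij}\cap U$. This space is therefore $B_i$-invariant. It splits as $V_{ij}\oplus V_{ji}$, where $B_i=\frac12$ on $V_{ij}$. Put $\hat V_{ij}:=V_{ij}\oplus(A_{ij}\cap J)$. We first show that for distinct $i,j,k$, $w\in\hat V_{ij}$, and $u\in\hat V_{jk}$,

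$$w\circ(w\circ u)=\tfrac18|w|^2u,\qquad u\circ(u\circ w)=\tfrac18|u|^2w,\qquad w\circ u\in\hat V_{ik}.\tag{9}$$

*The two identities.* For $y_0,y_1\in W_j$ one has $[L_{y_0},L_{c_j}]y_1=\frac12(y_0\circ y_1-\langle y_0,y_1\rangle c_j)$. Hence, on $W_j$,
$$\Psi(y_0,y_1,y_2,y_3):=\Gamma_{c_j}(y_0)(y_1,y_2,y_3)=-\tfrac12\sum\Big(\langle y_0\circ y_1,y_2\circ y_3\rangle-\tfrac12\langle y_0,y_1\rangle\langle y_2,y_3\rangle\Big),$$
where the sum runs over the three pairings. This form is symmetric and vanishes if an argument lies in $J$.

By Lemma 3.2, $Q=4\Psi(B_j\,\cdot,\cdot,\cdot,\cdot)$ on $W_j$. Symmetry of $Q$ gives $\Psi(B_jw,u,\cdot,\cdot)=\Psi(w,B_ju,\cdot,\cdot)$. Since $B_jw=-w^U/2$ and $B_ju=u^U/2$, it follows that $\Psi(w,u,\cdot,\cdot)=0$. For $y\in A_{jk}$, the equation $\Psi(w,u,w,y)=0$ says
$$\langle w\circ u,w\circ y\rangle=\tfrac18|w|^2\langle u,y\rangle.$$
This is the first identity. The second follows in the same way.

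*The inclusion.* Let $w,u\neq0$ be given at a point $x_0$. By (3), the compression of $\Theta_X$ to $J$ is a derivation of $J$. By Lemma 3.3, the frame can be changed so that at $x_0$ the compressions of $\Theta_w$ and $\Theta_u$ are $-2[L_{w^J},L_{c_j}]$ and $2[L_{u^J},L_{c_j}]$. Then, at $x_0$,
$$\nabla_wc_j=-w/2,\qquad\nabla_uc_j=u/2,\qquad\nabla_wc_k=0,\qquad\nabla_uc_k=-u/2.$$

Extend $w,u$ to sections of the smooth bundles $\hat V_{ij},\hat V_{jk}$. In general,
$$(D_Xc_k)^U=(B_k+L_{c_k})X^U.$$
So $D_wc_k$ and $D_uc_k$ are sections of $J$. Both vanish at $x_0$, so their derivatives there lie in $J$. Since $D$ is flat, $D_{[w,u]}c_k\in J$ at $x_0$. The kernel of $B_k+L_{c_k}$ on $A_{ik}\cap U$ is $V_{ik}$. Thus the $A_{ik}$-component of $[w,u]$ lies in $\hat V_{ik}$.

On the other hand, differentiate $c_j\circ u=u/2$ along $w$ and $c_j\circ w=w/2$ along $u$, using $Q(c_j)=0$. The $A_{ik}$-components of $\nabla_wu$ and $\nabla_uw$ come out as $-w\circ u$ and $w\circ u$. That of $[w,u]$ is therefore $-2w\circ u$, and (9) is proved.

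*Counting dimensions.* Put $n_{ij}=\dim\hat V_{ij}$. By Lemma 3.3,
$$\sum_{j\ne i}n_{ij}=\dim(W_i\cap J)+\tfrac12\dim(W_i\cap U).$$
This is independent of $i$ because $\mathcal O$ is a single orbit. If $n_{ij}>0$, then (9) gives $n_{jk}\le n_{ik}$ for all other $k$, so $n_{ji}\ge n_{ij}$. Exchanging $i$ and $j$ shows that $n_{ij}=n_{ji}$ always, and that $n_{jk}=n_{ik}$ whenever $n_{ij}>0$.

Suppose $U\ne\{0\}$, say $0\ne w\in V_{12}$. If $n_{2k}=0$ for all $k\ge3$, then $A_{1k}=A_{2k}=\{0\}$ for these $k$. By (6), $\mathbb Rc_1\oplus\mathbb Rc_2\oplus A_{12}$ is then an orthogonal direct summand of the algebra. Its multiplication table is that of the Jordan algebra of a second-order cone. Hence $[L_w,L_{c_1}]\in\mathfrak k$, contradicting Lemma 3.3(a).

So we may assume $n_{23}>0$, and then $n_{21}=n_{13}=n_{23}$. Choose $0\neq u\in\hat V_{23}$ and put $v=w\circ u\in\hat V_{13}$, so that $|v|^2=|w|^2|u|^2/8$. By (9), multiplication by $v$ maps $\hat V_{21}$ injectively, hence bijectively, to $\hat V_{23}$. As $v\circ w=|w|^2u/8$, there is $w'\in\hat V_{21}$ with $v\circ w'=v\circ w$. Multiplying again by $v$ gives
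$$\tfrac18|v|^2w'=\tfrac18|w|^2\,u\circ(u\circ w)=\tfrac18|v|^2w.$$
Thus $w\in V_{12}\cap\hat V_{21}=\{0\}$, a contradiction. □

**Proposition 3.1** *Let $F$ satisfy Assumption 2.1 and be logarithmically homogeneous and $4$-rigid. Then $\nabla C=0$. Near each point $x_0$, $F=-\alpha\log\det+\mathrm{const}$ for some $\alpha>0$ and a Euclidean Jordan product with unit $x_0$.*

**Proof.** By Lemmas 3.2 and 3.4, $Q=0$, so (H) applies. The weight $\alpha_j$ is the squared norm of a primitive idempotent of the $j$-th ideal. These norms agree by Lemma 3.3. □

### 3.2 The level sets in the general case

Now let $f$ satisfy Assumption 2.1 and be $4$-rigid. Let $M$ be the level set through $x_0$. By Note 2.2, $\delta$ is constant on $M$. On $M$ put
$$\xi:=-N,\qquad\nu:=-Df/\delta,\qquad h:=H|_{TM}/\delta.$$
Differentiating $H(N,\cdot)=Df$ and $Df(N)=\delta$ shows that $S:=-d\xi$ maps $TM$ to itself and is $h$-self-adjoint. Moreover,
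$$\nu(\xi)=1,\qquad d\nu(X)(\xi)=0,\qquad d\nu(X)(Y)=-h(X,Y).$$
The cubic form of $(M,\xi)$ in the sense of (C) is $D^3f|_{TM}/\delta$.

By Note 2.2 the eigenvalues of $S$ are constant on $M$. Its eigenprojections are thus fixed polynomials in $S$, and so are natural of order three.

The vector $D_NN$ is natural, hence parallel to $N$, and $D_N(Df)=Df$. So the integral curves of $N$ are straight, and $Df$ keeps its direction along them. Consequently the nearby level sets are

$$M_t=\{x+t\xi(x)\mid x\in M\}.\tag{10}$$

**Lemma 3.5** *If $S$ is not a multiple of the identity, then its largest eigenvalue $\lambda$ satisfies $\lambda\le0$. If $\lambda=0$, the subspace $\mathbb R\xi\oplus\operatorname{range}S$ is constant on $M$.*

**Proof.** Let $E$ be the eigenspace of $\lambda$, let $T$ be its orthogonal complement in $TM$, and let $d=\dim T>0$. The map $\xi+\lambda x$ has differential $\lambda-S$ of constant rank. Its image is a submanifold with tangent space $T$. Along a fiber $\mathcal L$, which is tangent to $E$, the space $T$ is therefore constant.

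By dimension, the covectors $u=s\nu(x)$ with $x\in\mathcal L$ and $s>0$ fill an open subset of the annihilator of $T$. Define $k(u):=s$ there. Then $Dk=\xi$, and so

$$D^2k(d\nu X,d\nu X)=\lambda h(X,X)\qquad(X\in E).\tag{11}$$

Applying $u$ to the second fundamental form of the image gives a bilinear form $\mathcal P(u)$ on $T$ that is linear in $u$. The formula for $d\nu$ yields

$$\mathcal P(\nu)=h\big((\lambda-S)^{-1}\cdot,\cdot\big)\succ0.\tag{12}$$

The derivative of $\log\det\mathcal P(\nu)$ along $X\in E$ is the $H$-trace of $D^3f(X,\cdot,\cdot)$ over $T$. It vanishes by Note 2.2. Thus $k$ is a positive multiple of the concave function $(\det\mathcal P)^{1/d}$, and (11) gives $\lambda\le0$.

If $\lambda=0$, then $\xi$ is constant on $\mathcal L$, and $\nu(\mathcal L)$ is open in the hyperplane $u(\xi)=1$ of the annihilator. There $\det\mathcal P$ is constant. By strict concavity of $\log\det$, $\mathcal P$ is constant there too, so $\mathcal P(u)=u(\xi)\mathcal P_0$. The second fundamental form of $\xi(M)$ therefore takes values in $\mathbb R\xi$ modulo $T$. Hence derivatives of sections of $\mathbb R\xi\oplus T$ stay in this space, and the space is constant. □

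**Proposition 3.2** *If $S\prec0$, then $S$ is a multiple of the identity, and $\xi(M)$ is open in $\{\det=1\}$ for a Euclidean Jordan product with unit $\xi(x_0)$.*

**Proof.** Define $F$ near $\xi(x_0)$ by $F(s\xi)=-\log s$, and put $\tilde S:=-S^{-1}$. At $\xi$ one has $DF=-\nu$, $D^2F(\xi,\cdot)=\nu$, and

$$D^2F|_{TM}=h(\tilde S\,\cdot,\cdot).\tag{13}$$

In particular $D^2F\succ0$.

We show that $F$ is $4$-rigid. Fix $x\in M$. For $\varepsilon\ge0$, write the image of $M$ under $\xi+\varepsilon\,\mathrm{id}$, near the image of $x$, as a graph over $T_xM$ in direction $\xi(x)$. The derivatives of orders two to four of the graph function at that point are analytic in $\varepsilon$. The second derivative is $h((\varepsilon-S)^{-1}\cdot,\cdot)\succ0$. Normalize it to $I$ by a basis depending analytically on $\varepsilon$.

For large $\varepsilon$ the hypersurface is $\varepsilon M_{1/\varepsilon}$. Since $f$ is $4$-rigid, the stabilizer of these derivatives then fixes no nonzero vector of $T_xM$. So all equivariant polynomial maps vanish on them for large $\varepsilon$, and by analyticity for $\varepsilon=0$. By Note 2.1, the stabilizer at $\varepsilon=0$ fixes no nonzero vector. Its elements, extended by fixing $\xi$, preserve four derivatives of $F$. Thus $F$ is $4$-rigid, and Proposition 3.1 gives the claim about $\xi(M)$.

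Now use the objects (2) of $F$ on $\xi(M)$. The tangent bundle $e^\perp$ and the tensor $C$ are parallel. Viewed as a function on $\xi(M)$, the point $x$ has differential $\tilde S$. Symmetry of its second derivatives gives
$$(\nabla_X\tilde S)Y-(\nabla_Y\tilde S)X=-\omega(X,Y),\qquad\omega(X,Y):=X\circ\tilde SY-Y\circ\tilde SX.$$

By (13), $D^2F(\xi(x))$ is natural of order three for $f$, so $C$ is natural of order four. For an orthonormal tangent basis $e_j$, the covectors
$$\theta_l(X):=\sum_jC(X,e_j,\tilde S^{\,l}e_j),\qquad l=1,2,$$
therefore vanish on $TM$. Using $\nabla C=0$,
$$\tfrac12\sum_{i,j}|\omega(e_i,e_j)|^2=-\sum_{i,j}\langle(\nabla_{e_i}\tilde S)e_j,\omega(e_i,e_j)\rangle=\sum_i\Big((\nabla_{e_i}\theta_1)(\tilde Se_i)-\tfrac12(\nabla_{e_i}\theta_2)(e_i)\Big)=0.$$
Hence eigenvectors of $S$ for different eigenvalues have product zero.

Suppose $S$ is not scalar, and take the notation of the proof of Lemma 3.5. Since $E\circ T=0$, the form $D^2F|_T$ is constant along $\mathcal L$. By (12) and (13), the trace of $\mathcal P(u)$ with respect to this form is a positive constant times $k(u)$. So $k$ is linear. Then (11) gives $\lambda=0$, a contradiction. □

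### 3.3 The classification

**Theorem 3.1** *Under Assumption 2.1 the following are equivalent.*

*(a) $f$ is $p$-rigid for all $p$.*

*(b) $f$ is $4$-rigid.*

*(c) Near each point of $\Omega$, in suitable affine coordinates, $f$ is a smooth function of $\|x\|_2^2$ or of a polynomial $q$ of the form (1).*

**Proof.** Examples E1 and E2 show that (c) implies (a), and (a) contains (b). Assume (b).

Suppose $S$ has a positive eigenvalue. Then $S=\lambda I$ by Lemma 3.5. The cubic form of $M$ is trace-free and of constant norm by Note 2.2. By (C) and (10), the level sets are parts of concentric homothetic ellipsoids. This is the first case of (c).

From now on let $S\preceq0$. The space $J:=\mathbb R\xi\oplus\operatorname{range}S$ is constant. This is clear if $S=0$ or $S\prec0$, and follows from Lemma 3.5 otherwise. Put $V:=\ker S(x_0)$ and write points as $(z,y)\in J\oplus V$.

*Step 1: $f$ is a function of $\det(z-a(y))$ for a smooth map $a$.* If $S=0$, this follows from (10) with $J=\mathbb R$. Otherwise note that $J=\mathbb RN+\operatorname{range}DN$ at all points near $x_0$. So $J$ is invariant under the groups $G_4$. The restriction of $f$ to $x_0+J$ has the same Newton step and is $4$-rigid.

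By Proposition 3.2, $S$ is a scalar $\lambda<0$ on its range, and $\xi(M)$ is open in $\{\det=1\}$ for a Euclidean Jordan product on $J$. The map $x+\xi/\lambda$ is constant on the fibers of $y:M\to V$, so it equals $(a(y),y)$. On $M_t$ one obtains $z-a(y)=(t-1/\lambda)\xi$, which proves the claim.

Rescale the product so that $z-a(y)=e$ at $x_0$, and use the inner product $\operatorname{tr}(a\circ b)$ on $J$. Then $f=\varphi(F)$ with $F=-\log\det(z-a(y))$ and $\varphi'>0$.

*Step 2: $a$ is quadratic.* At a point of $M$, $\ker S=\{(Da(y)v,v)\mid v\in V\}$. Put $u=(z-a(y))^{-1}$ and $b_u=\langle u,a(\cdot)\rangle$. Taylor expansion shows that on $\ker S$,
$$D^2f=\varphi'D^2b_u,\qquad D^3f=\varphi'D^3b_u.$$
Varying $y$ with $u$ fixed keeps the point on $M$. By Note 2.2, $D^3b_u$ is trace-free and of constant norm with respect to $D^2b_u\succ0$. Result (C), applied to the graph of $b_u$ with constant vertical transversal field, gives $D^3b_u=0$. The vectors $u$ span $J$, so $a$ is quadratic. After an affine change of coordinates, $a=\Phi$ is homogeneous and $x_0=(e,0)$.

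*Step 3: $\Phi$ comes from a representation.* Define symmetric operators by $\langle\rho(u)y,y\rangle=\langle u,\Phi(y)\rangle$, with the inner product on $V$ chosen so that $\rho(e)=I$. At points $(z,0)\in M$ one has $\ker S=V$ and $H|_V=2\varphi'\rho(z^{-1})$.

The derivative of $\log\det(H|_V)$ along these points is the trace of $D^3f(X,\cdot,\cdot)$ over $\ker S$, which vanishes. So $\det\rho(u)=1$ for $u$ near $e$ with $\det u=1$. If $r$ is the length of a Jordan frame, homogeneity gives the polynomial identity
$$(\det\rho(u))^r=(\det u)^{\dim V}.$$
Substituting $u=c-te$ shows that $\rho(c)$ is an orthogonal projection for each idempotent $c$. The projections belonging to a Jordan frame sum to $I$, so they are mutually orthogonal. By (J), $\rho(u\circ u)=\rho(u)^2$ for all $u$.

*Step 4: the blocks are identical.* Let $e_1,\dots,e_k$ be the units of the simple ideals of $J$. Then $V$ is the orthogonal sum of the spaces $\rho(e_i)V$, and $F$ splits into $k$ blocks. The group $G_4(x_0)$ preserves $J$, $V$, and the first three derivatives of $F$. At $x_0$,
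$$D^3F(a,b,c)=-2\langle a\circ b,c\rangle,\qquad D^3F(a,y,y)=-2\langle\rho(a)y,y\rangle$$
for $a,b,c\in J$ and $y\in V$. Hence the group permutes the blocks by isomorphisms of algebras and representations. The sum of the $e_i$ over one orbit is a fixed vector, so it is a multiple of $e$. There is thus a single orbit, and $F=-\log q$ with $q$ as in (1). □

When the Hessian is positive definite on the whole space and a minimizer exists, only the first family remains.

**Corollary 3.1** *Let $n\ge2$ and let $f\in C^\infty(\mathbb R^n)$ have a positive definite Hessian everywhere and a minimizer $x_*$. Then $f$ is $4$-rigid on $\mathbb R^n\setminus\{x_*\}$ if, and only if, it is a function of a positive definite quadratic form in $x-x_*$.*

**Proof.** One direction is E1. For the other, $DN(x_*)=I$ gives $S\succ0$ on level sets near $x_*$. Such a level set is compact and connected. By the preceding proof it is an ellipsoid whose Newton lines pass through its center.

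The integral curves of $-N$ are straight. They converge to $x_*$, because they stay in compact sublevel sets and $Df$ decays exponentially along them. So they are the rays to $x_*$, which is therefore the center. Since $Df$ keeps its direction on each ray, all level sets are homothetic. □

### 3.4 Three derivatives are not enough

**Proposition 3.3** *For $n\ge3$ and $x_3>0$ let*
$$f(x):=\exp\Big(x_1+\frac{x_2^2}{2x_3}+\frac{x_3^3}6+\frac12\sum_{i\ge4}x_i^2\Big).$$
*Then $f$ satisfies Assumption 2.1 and is $3$-rigid. At every point it has a fully affine invariant descent direction of order four that is not parallel to the Newton direction.*

**Proof.** Put $g=\log f$ and $b=x_2^2/(2x_3)+x_3^3/6$. One checks that $D^2b\succ0$ and $\det D^2b=1$. Hence $H=f\,(D^2g+Dg\otimes Dg)\succ0$, and $D^3b$ is trace-free with respect to $D^2b$.

At a given point use $Dg$ and the increments of $x_2,\dots,x_n$ as linear coordinates. A trace-free cubic form on a Euclidean plane has the form $\operatorname{Re}(\alpha\zeta^3)$ in a complex coordinate $\zeta$. So the cubic Taylor polynomial of $g$ is preserved by the $D^2b$-rotation through $2\pi/3$ in the $(x_2,x_3)$-plane. It is also preserved by changing the signs of the last $n-3$ coordinates. These maps fix only a line, so $f$ is $3$-rigid.

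The squared $H$-norm of $D^3f$ restricted to $\ker Df$ is a natural scalar of order three. It equals $4/(f\,x_3^3)$. It suffices to check this at $x_2=0$, because the shears $x_2\mapsto x_2+\beta x_3$ change $b$ by linear functions. The differential of this scalar is nowhere a multiple of $Df$. Its $H$-gradient is therefore fixed by $G_4(x)$ and not parallel to $N$, and Proposition 2.1 applies. □

**Remark 3.1** *The same rotation shows that the canonical barrier of every proper convex cone in $\mathbb R^3$ is $3$-rigid. This barrier is the logarithmically homogeneous solution of $\det D^2F=e^{2F}$ described in [8, Theorem 1.2]. At order four, Proposition 3.1 leaves only logarithms of Jordan determinants.*

## 4 Conclusion

Among smooth functions with positive definite Hessian and nonzero gradient, the uniqueness theorem of [4] extends locally to functions of a positive definite quadratic and to functions of the determinants (1), and to no others. In particular, for the standard conic barriers in E3, taken by themselves, no number of derivatives yields an invariant alternative to the Newton direction. Every function outside the classification has such an alternative of order four at some point, and this order is the smallest possible in every dimension $n\ge3$.
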